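\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\uh}{\widehat{u}}

\title{\bf A short proof of the optimal revenue guarantees\\ for randomized learning-augmented auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An item is auctioned to bidders with valuations in $[1,H]$, and the seller holds a prediction $\uh$ of the highest valuation. Caragiannis and Kalantzis (IJCAI 2024) determined when a randomized truthful auction can earn a $\gamma$-fraction of the highest valuation if the prediction is right and a $\rho$-fraction in any case: the condition is $\gamma+\rho\ln\max\{\uh,H\rho/\gamma\}\leq 1$. We give a short proof of their theorem directly from the definitions. The proof adds up the probability of sale that each successive unit of revenue requires, so that one integral settles both directions. It uses no form of Myerson's Lemma and no case distinction on the parameters or on the competing bids. The same argument proves their second characterization, in which the guarantee varies with the prediction error, without its differentiability assumption.
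\end{abstract}

\section{Introduction}
We study a basic question in the design of {\em learning-augmented auctions}. A seller has one item and knows only that the bidders value it between $1$ and $H$. How large a share of the highest valuation can she collect with a truthful auction? In the model of \citet{XL22}, she is helped by predictions that may be wrong. Here, the prediction is a single number $\uh$, an estimate of the highest valuation. The share $\gamma$ that the auction guarantees when the estimate is exact is its {\em consistency}, and the share $\rho$ that it guarantees otherwise is its {\em robustness}.

\citet{CK24} identified all pairs $(\gamma,\rho)$ that randomized auctions can attain. Their proof starts from the lemma of \citet{M81} and inverts its payment formula. For sufficiency, it specifies allocation and payment rules in three regimes of the competing bid, with up to five pieces in each, and checks monotonicity, feasibility, and the inverted formula. For necessity, it distinguishes two cases and applies the formula on up to three intervals. These separate calculations end in the same expression.

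There is a simple reason for this agreement. The seller has one unit of probability of sale to spend. Raising one more unit of revenue from a bidder with valuation $t$ costs at least $1/t$ of it, and offering the price $t$ costs exactly that. Such an offer is also accepted at every higher valuation. Hence, all that matters about the $y$-th unit of revenue is the lowest valuation $\tau(y)$ at which it is required, and the requirements should be attainable precisely when $\int \ud y/\tau(y)\leq 1$. We turn this observation into a proof.

\subsection{Our contribution}
We reprove the trade-off of \citet{CK24} for all values of the parameters and for the same class of auctions (Theorem~\ref{thm:main}). The proof consists of Lemma~\ref{lem:cost}, which establishes the criterion above, and one elementary integral. The auction is a second-price auction with a random reserve, so there are no allocation or payment formulas to verify. The impossibility follows by telescoping the inequality which says that underbidding does not pay. No result from auction theory is assumed. With a different function $\tau$, the lemma also gives their characterization of error-dependent guarantees (Theorem~\ref{thm:error}).

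The simplification comes from indexing both directions by the {\em revenue level} rather than by the valuation. In particular, the two cases of the earlier necessity proof are absorbed into the upper limit of the integral.

\subsection{Related work}
The two theorems we prove are Theorems~3 and~4 in the arXiv version of \citet{CK24}; we are not aware of any other published proof of them. Their Lemma~2, an identity that expresses the allocation through the payments, is the closest precursor of our Lemma~\ref{lem:cost}(b), although we do not use it. For a lone bidder, our auction has essentially the allocation curve that theirs has against a competing bid of $1$.

The prediction-free case $\gamma=\rho$ is classical. A random price attains the optimal ratio $1/(1+\ln H)$; see \citet{EM10}, \citet{HR14}, and \citet{HJL25}. The shortest treatment we know is that of \citet[Proposition~2.4]{H26}. It relies on Myerson's theory to restrict attention to random posted prices, and then solves a zero-sum game by exhibiting a distribution for each player. One can adapt this route to predictions, using the equal-revenue distribution for the adversary and payment monotonicity to carry the consistency requirement above $\uh$. Our proof dispenses with the reduction to posted prices, with the adversary's distribution, and with payment monotonicity.

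The ingredients we use are familiar. Second-price auctions \citep{V61} with random reserves are common in robust auction design \citep{ABB22,BT22}. Summing incentive constraints along a chain of types is a standard technique \citep{R87}, and it is known that the constraints against underbidding suffice for bounding payments from above; see, e.g., \citet{BOT26}. Spending a unit budget only as fast as a guarantee demands is the idea behind the threat-based policies of \citet{EFKT01} for one-way trading. That problem has been studied with predictions by \citet{SLHWT21} and with error-dependent guarantees by \citet{ADEL24}; its trade-offs differ from ours, since unspent budget still earns the lowest rate. Recently, \citet{SSPS26} derived consistency, robustness, and error tolerance from a common pricing budget, in a model where the prediction is a price and the benchmarks are uniform-price revenues.

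\section{Preliminaries}
We use the model of \citet{CK24}. Valuations and bids lie in $[1,H]$, where $H>1$. For each bid vector, an auction gives every bidder $i$ a winning probability $x_i\geq 0$, with $\sum_i x_i\leq 1$, and an expected payment $p_i\geq 0$. A bidder with valuation $v_i$ has utility $v_ix_i-p_i$. The auction is {\em dominant-strategy incentive-compatible} (DSIC) if, whatever the others bid, bidding her valuation maximizes a bidder's utility and makes it non-negative. It is {\em intuitive} if it is anonymous, sells only to a highest bidder, breaks ties uniformly, and sells with a probability that is determined by the two highest bids.

The {\em revenue} is $\sum_i p_i$ under truthful bidding. Let $t$ be the highest valuation and $\uh\in[1,H]$ its prediction. An auction is {\em $\gamma$-consistent} if the revenue is at least $\gamma t$ whenever $t=\uh$, and {\em $\rho$-robust} if it is at least $\rho t$ whenever $t\neq\uh$. As in \citet{CK24}, the guarantees apply to every number of bidders, including one. For a lone bidder who bids $t$, we write $x(t)$ and $p(t)$ for the outcome and set $U(t)=t\,x(t)-p(t)$. Being DSIC then means that, for all $s,t\in[1,H]$,
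\begin{align}\label{eq:dsic}
U(t)\geq 0 \qquad\text{and}\qquad U(t)\geq t\,x(s)-p(s)=U(s)+(t-s)\,x(s).
\end{align}

The {\em second-price auction with reserve $r$} sells if the highest bid is at least $r$. The item goes to a uniformly random highest bidder, who pays the maximum of $r$ and the other bids. Each bidder thus either loses or wins at a price $c$ that does not depend on her bid, and bidding her valuation $v$ gives her the best possible utility, $\max\{v-c,0\}$. So the auction is DSIC and intuitive. Both properties persist if the seller decides at random, independently of the bids, whether to hold the auction and which reserve to use.

We now present our only tool. A {\em schedule} is a non-decreasing function $\tau:[0,Y]\to[1,H]$, where $Y\geq 0$. It is to be read as ``revenue $y$ is due at valuation $\tau(y)$''. Its {\em cost} is
\[
C(\tau)=\int_0^Y\frac{\ud y}{\tau(y)}.
\]
The integrand is bounded and monotone, so this is an ordinary Riemann integral.

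\begin{lemma}\label{lem:cost}
Let $\tau:[0,Y]\to[1,H]$ be a schedule.
\begin{enumerate}
\item[(a)] If $C(\tau)\leq 1$, there is a DSIC intuitive auction which, for every $y\in[0,Y]$, has revenue at least $y$ whenever the highest valuation is at least $\tau(y)$.
\item[(b)] If a DSIC auction for one bidder has $p(\tau(y))\geq y$ for every $y\in[0,Y]$, then $C(\tau)\leq 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw $z\in[0,Y]$ with density $1/\tau(z)$ and run the second-price auction with reserve $\tau(z)$; with the remaining probability $1-C(\tau)$, keep the item. If the highest valuation is at least $\tau(y)$, every draw $z\leq y$ leads to a sale at a price of at least $\tau(z)$. The revenue is therefore at least
\[
\int_0^y \tau(z)\cdot\frac{\ud z}{\tau(z)}=y.
\]

(b) Let $\Phi(y)$ be the winning probability that would leave a bidder of valuation $\tau(y)$ with her truthful utility if she paid exactly $y$. That is, define $\Phi(y)$ by
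\[
\tau(y)\,\Phi(y)-y=U(\tau(y)).
\]
Her utility is non-negative and she actually pays at least $y$, so $0\leq\Phi(y)\leq x(\tau(y))\leq 1$. Now take $y\leq y'$, and put $s=\tau(y)$ and $t=\tau(y')$, so that $s\leq t$. By (\ref{eq:dsic}),
\[
t\,\Phi(y')-y'=U(t)\geq U(s)+(t-s)\,x(s)\geq U(s)+(t-s)\,\Phi(y)=t\,\Phi(y)-y.
\]
Hence $\Phi(y')-\Phi(y)\geq (y'-y)/\tau(y')$. Summing over consecutive points $y_j=jY/m$ gives
\[
1\geq\Phi(Y)-\Phi(0)\geq\sum_{j=1}^m\frac{y_j-y_{j-1}}{\tau(y_j)},
\]
and this Riemann sum tends to $C(\tau)$ as $m\to\infty$.
\end{proof}

\section{The consistency vs.~robustness trade-off}
This section proves the main theorem.

\begin{theorem}[\citealp{CK24}]\label{thm:main}
Fix $H>1$, a prediction $\uh\in[1,H]$, and $0\leq\rho\leq\gamma\leq 1$. Some DSIC intuitive auction is both $\gamma$-consistent and $\rho$-robust if and only if
\[
\gamma+\rho\ln\max\left\{\uh,\frac{H\rho}{\gamma}\right\}\leq 1.
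\]
\end{theorem}

For $\gamma=\rho=0$, the left-hand side is read as $0$ and there is nothing to prove, so assume $\gamma>0$. The largest revenue ever required is $Y=\max\{\gamma\uh,\rho H\}$. For $y\in[0,Y]$, the lowest valuation at which a revenue of $y$ or more is required is
\[
\tau(y)=\begin{cases}
1, & 0\leq y\leq\rho,\\
y/\rho, & \rho<y\leq\rho\uh,\\
\uh, & \rho\uh<y\leq\gamma\uh,\\
y/\rho, & \gamma\uh<y\leq Y.
\end{cases}
\]
Some ranges may be empty; in particular, the second and fourth are empty when $\rho=0$. The function $\tau$ is non-decreasing with values in $[1,H]$, and integrating $1/\tau$ over the four ranges gives
\begin{align}\label{eq:cost}
C(\tau)=\rho+\rho\ln\uh+(\gamma-\rho)+\rho\ln\frac{Y}{\gamma\uh}
=\gamma+\rho\ln\max\left\{\uh,\frac{H\rho}{\gamma}\right\}.
\end{align}
Thus, the condition of the theorem is $C(\tau)\leq 1$.

\subsection{Proving the ``if'' part of Theorem~\ref{thm:main}}\label{subsec:if}
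Suppose that $C(\tau)\leq 1$ and take the auction of Lemma~\ref{lem:cost}(a). It is $\gamma$-consistent because $\tau(\gamma\uh)\leq\uh$, and it is $\rho$-robust because $\tau(\rho t)\leq t$ for every $t\in[1,H]$. \qed

\subsection{Proving the ``only if'' part of Theorem~\ref{thm:main}}\label{subsec:only-if}
Run a $\gamma$-consistent and $\rho$-robust DSIC auction with one bidder. Then $p(\uh)\geq\gamma\uh$ and, as $\gamma\geq\rho$, also $p(t)\geq\rho t$ for all $t\in[1,H]$. The first inequality gives $p(\tau(y))\geq y$ on the third range of $\tau$, and the second gives it on the other three. By Lemma~\ref{lem:cost}(b), $C(\tau)\leq 1$. \qed

\section{Robustness that depends on the prediction error}
We turn to the second characterization. For a function $\rho:[1,H]\to[0,1]$, call an auction {\em $\rho$-robust} if, whenever the highest valuation is $t$, its revenue is at least
\[
g(t)=t\cdot\rho\left(\max\{t/\uh,\uh/t\}\right).
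\]
\citet{CK24} proved the following statement for differentiable $\rho$.

\begin{theorem}\label{thm:error}
Fix $H>1$ and $\uh\in[1,H]$. Suppose that $\rho:[1,H]\to[0,1]$ is non-increasing and that $\eta\mapsto\eta\,\rho(\eta)$ is non-decreasing. Some DSIC intuitive auction is $\rho$-robust if and only if
\[
\rho(H/\uh)+\int_1^{\uh}\frac{\rho(z)}{z}\ud z+\int_1^{H/\uh}\frac{\rho(z)}{z}\ud z\leq 1.
\]
\end{theorem}

The assumptions give $(\eta/\eta')\,\rho(\eta)\leq\rho(\eta')\leq\rho(\eta)$ for $\eta\leq\eta'$, so $\rho$ and $g$ are continuous. Moreover, $g$ is non-decreasing: on $[1,\uh]$ by the first assumption, and on $[\uh,H]$ by the second. Hence $\tau(y)=\min\{t\in[1,H]:g(t)\geq y\}$ is a schedule on $[0,g(H)]$, and
\begin{align}\label{eq:inverse}
\tau(y)\leq t \quad\Longleftrightarrow\quad y\leq g(t).
\end{align}
Exchanging the order of integration by means of (\ref{eq:inverse}), we get
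\[
C(\tau)=\int_0^{g(H)}\left(\frac1H+\int_{\tau(y)}^H\frac{\ud t}{t^2}\right)\ud y
=\frac{g(H)}{H}+\int_1^H\frac{g(t)}{t^2}\ud t.
\]
Substituting $z=\uh/t$ on $[1,\uh]$ and $z=t/\uh$ on $[\uh,H]$ turns this into the left-hand side of the condition in the theorem. Once more, the condition is $C(\tau)\leq 1$.

\subsection{Proving the ``if'' part of Theorem~\ref{thm:error}}
By (\ref{eq:inverse}), $\tau(g(t))\leq t$. So, if $C(\tau)\leq 1$, the auction of Lemma~\ref{lem:cost}(a) earns at least $g(t)$ whenever the highest valuation is $t$. \qed

\subsection{Proving the ``only if'' part of Theorem~\ref{thm:error}}
With one bidder, a $\rho$-robust DSIC auction has $p(\tau(y))\geq g(\tau(y))\geq y$ for every $y\in[0,g(H)]$. By Lemma~\ref{lem:cost}(b), $C(\tau)\leq 1$. \qed

\section{Conclusion}
Both characterizations of \citet{CK24} say that the probability of sale needed to raise the required revenue is at most one. Whenever their conditions hold, a second-price auction with a random reserve suffices. For Theorem~\ref{thm:main}, the reserve distribution can be read off the four terms in (\ref{eq:cost}): mass $\rho$ at $1$, density $\rho/r$ at the reserves $r$ between $1$ and $\uh$, mass $\gamma-\rho$ at $\uh$, and density $\rho/r$ at the reserves $r\leq H$ with $\rho r>\gamma\uh$. It would be interesting to know whether accounting by revenue levels also gives exact trade-offs when several bidders can be served.

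\end{document}
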